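\documentclass[11pt]{article}
\usepackage[paper=a4paper,textwidth=162mm,textheight=238mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Fc{\mathcal{F}}

\title{Which regulators guarantee an equilibrium in timing games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time games in which $N$ firms choose when to apply for an investment, and a random regulator decides which of the first applicants are admitted. We call a regulator solvable if an $\varepsilon$-Nash equilibrium in randomized stopping times exists for every $\varepsilon>0$ and all integrable c\`adl\`ag payoffs vanishing at infinity. We determine all solvable regulators among the regular ones, a class which contains every rule based on a random ranking of the firms. The graph joining two firms when neither has absolute priority must be a forest without joint admissions, except for at most one component of one of two explicit types. In particular, the fair lottery is the only solvable anonymous rule for three firms, and no anonymous rule is solvable for four or more. Among three firms without priorities, the solvable regular rules are exactly the lotteries that eliminate losers in proportion to fixed weights.
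\end{abstract}

\section{Introduction}

Every model of competitive investment in continuous time has to say what happens when several firms move at once. One answer, due to Fudenberg and Tirole \cite{FT} and extended to stochastic games in \cite{RS}, is to enlarge the strategies so that a coordination game can be repeated infinitely often within one instant. The other keeps ordinary time and lets a lottery designate the leader, as in Grenadier \cite{Gre} or Weeds \cite{Wee}.

Nguyen Huu \cite{NH} reads this lottery as a regulator and treats it as a parameter of the model. His regulator admits the first firm, the second or both, with probabilities $(q_1,q_2,q_S)$, which covers Cournot competition, the fair coin and outright favoritism. He computes the equilibria of a duopoly using repeated rounds, and concludes that these rounds are unrealistic and that a new setting is needed. This suggests a question about the regulator itself. Which admission rules guarantee that firms acting in ordinary time have an equilibrium, whatever the market?

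With two firms every rule does, since Laraki and Solan \cite{LS} proved that two-player stopping games have $\varepsilon$-equilibria. With three, Laraki, Solan and Vieille \cite{LSV} gave a game without $\varepsilon$-equilibrium. Their example relies on freely chosen payoffs for simultaneous moves, which is the freedom that a lottery removes. Positive results for many players restrict the payoffs: to a second-mover advantage \cite{HH}, to symmetric or cumulative payoffs \cite{LSV,AS,CO}, or to monotone follower payoffs \cite{MSW}. Simon and Zame \cite{SZ} obtain equilibria in discontinuous games by fitting the sharing rule to the payoffs, whereas a regulator must fix its procedure in advance. In discrete time the difficulty is a different one, namely the infinite horizon; see \cite{SST}.

We answer the question for any number of firms and all \emph{regular} regulators, for which an additional applicant never helps the others. Payoffs may depend on who is admitted, as they do when firms differ in location or technology \cite{JM}. Call two firms \emph{rivals} if neither is sure to exclude the other when both apply. Theorem \ref{th:main} states that $\varepsilon$-Nash equilibria exist for all integrable c\`adl\`ag payoffs vanishing at infinity if and only if every component of the rivalry graph is a tree without joint admissions, with at most one exception. The exception is either a triangle governed by an elimination lottery, or a special tree with a single joint admission. Every other regular regulator already fails in a deterministic game with constant discounted payoffs.

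The most familiar rules are on the wrong side of this classification. The fair lottery works for three firms and fails for four. For three firms, drawing the winner in proportion to unequal weights fails, while drawing the losers in proportion to any weights works. For four or more firms, every rule that treats the firms alike fails.

Section \ref{sec:model} introduces the model. Section \ref{sec:exist} constructs equilibria. Section \ref{sec:fail} constructs games without equilibrium and concludes with the classification. Section \ref{sec:singular} applies it to the usual forms of competition and gives numerical examples. Section \ref{sec:crit} discusses its limits.

\section{The model}\label{sec:model}

\subsection{The investment opportunity}

Let $I=\{1,\dots,N\}$, $N\ge2$, be the set of firms, and let $(\Omega,\Fc,(\Fc_t),\P)$ satisfy the usual conditions. The game ends with the first admission. If the nonempty set $T\subseteq I$ is admitted at time $t$, firm $i$ receives $X^{iT}_t$. As with the usual leader and follower values, this amount includes the value of any later decisions. We write $X^{ij}$ for $X^{i\{j\}}$ and omit braces around singletons elsewhere too. We assume that $X$ is adapted and c\`adl\`ag, and that
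\begin{equation}\label{eq:X}
\E\sup_t|X_t|<\infty,\qquad \lim_{t\to\infty}X_t=0\quad\text{a.s.},
\end{equation}
where $|\cdot|$ is the maximum norm. No order between the payoffs is assumed.

\subsection{The regulator}

\begin{definition}
A \emph{regulator} $q$ assigns to each nonempty set $S\subseteq I$ of applicants a probability $q_S$ on the nonempty subsets of $S$. Let $m_S(i)=\sum_{T\ni i}q_S(T)$. The regulator is \emph{regular} if
\[
q_{S'}(T)\le q_S(T)\quad\text{and}\quad m_{S'}(i)\le m_S(i)\qquad\text{for }i\in S,\ T\subseteq S\subseteq S'.
\]
An \emph{outcome} is a set $T$ with $q_S(T)>0$ for some $S$. The regulator is \emph{exclusive} if all outcomes are singletons.
\end{definition}

A regulator who ranks the firms at random, with ties allowed, and admits the best applicants is regular. So is one who admits the $k$ best applicants of a random strict ranking. For $N=2$ every regulator is regular, and we recover the triple $(q_1,q_2,q_S)$ of \cite{NH}.

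Put $p_{ij}=q_{\{i,j\}}(i)$. Firm $i$ \emph{dominates} $j$, written $i\succ j$, if $p_{ij}=1$. Two distinct firms are \emph{rivals} if neither dominates the other. Pairs of rivals are the edges of the \emph{rivalry graph}. An edge $\{i,j\}$ is \emph{joint} if $q_{\{i,j\}}(\{i,j\})>0$.

\begin{lemma}\label{lem:order}
Let $q$ be regular.
\begin{enumerate}
\item[(i)] If a member of $S$ dominates $i\notin S$, then $q_{S\cup i}=q_S$. In particular, an outcome consists of mutual rivals.
\item[(ii)] Dominance is transitive. Of two components of the rivalry graph, all firms of one dominate all firms of the other.
\item[(iii)] Suppose that $J\subseteq I$ contains no triangle and no induced $4$-cycle. Then $J$ can be listed so that each firm is dominated by all later firms, except possibly for one rival, called its \emph{parent}. In particular, $J$ induces a forest.
\end{enumerate}
\end{lemma}

\begin{proof}
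(i) Regularity gives $m_{S\cup i}(i)=0$. So $q_{S\cup i}$ is a probability on the subsets of $S$, and it is bounded above by $q_S$.

(ii) If $i\succ j\succ k$, then $p_{ik}\ge q_{\{i,j,k\}}(i)=p_{ij}=1$. By transitivity, a firm comparable with two rivals lies on the same side of both. The second claim follows by connectedness.

(iii) By induction it suffices to find the first firm. The minimal firms of $J$ are mutual rivals, so there are at most two. If there is one, take it. Suppose there are two, $a$ and $b$. If one of them has no further rival in $J$, take that one. Otherwise $a$ has a rival $a'\ne b$ and $b$ has a rival $b'\ne a$. These are not minimal, so $a'\succ b$ and $b'\succ a$. By transitivity $a'$ and $b'$ are distinct rivals, and $a,b,b',a'$ is an induced $4$-cycle.
\end{proof}

The \emph{elimination lottery} with weights $\omega_i>0$ removes applicants one at a time, each with probability proportional to its weight, and admits the last one left. Equivalently, it admits the applicant with the largest of independent exponential variables of rates $\omega_i$. Equal weights give the fair lottery. This rule is the reverse lottery of Fu, Lu and Wang \cite{FLW}. It is also the weighted Shapley value \cite{KS} of the game in which every nonempty coalition is worth one.

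\begin{definition}\label{def:comp}
A component $K$ of the rivalry graph is
\begin{itemize}
\item a \emph{plain tree} if it is a tree, possibly a single firm, with no joint edge;
\item an \emph{elimination triangle} if it has three firms and $q$ restricted to $K$ is an elimination lottery;
\item a \emph{shared tree} if it is a tree with exactly one joint edge, whose ends can be named $u,v$ so that
\begin{enumerate}
\item[(a)] every firm of $K\setminus\{u,v\}$ dominates $v$;
\item[(b)] $p_{yw}=p_{yu}$ whenever $w\in K$ dominates $u$ and $y$ is a rival of $w$.
\end{enumerate}
\end{itemize}
A regular regulator satisfies \emph{condition} (C) if all components are plain trees, except for at most one, which is an elimination triangle or a shared tree.
\end{definition}

\subsection{Timing strategies}

Each firm has a private uniform variable $\xi_i$. These variables are independent of each other and of $\Fc$. A strategy is a randomized stopping time $\tau_i$, that is, a jointly measurable family of stopping times indexed by $\xi_i$. With $\tau_*=\min_i\tau_i$ and $S=\{i:\tau_i=\tau_*\}$, the payoff of firm $i$ is
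\[
\E\Big[\mathbf 1_{\{\tau_*<\infty\}}\sum_Tq_S(T)X^{iT}_{\tau_*}\Big].
\]
A profile is an \emph{$\varepsilon$-equilibrium} if no firm can gain more than $\varepsilon$ by changing its strategy. It suffices to test ordinary stopping times.

\begin{definition}
A regulator is \emph{solvable} if every game satisfying \eqref{eq:X}, on every stochastic basis, has an $\varepsilon$-equilibrium for every $\varepsilon>0$. It \emph{fails} if some deterministic game $X^{iT}_t=e^{-t}g_{iT}$, with constants $g_{iT}$, has no $\varepsilon$-equilibrium for some $\varepsilon>0$.
\end{definition}

\subsection{The application game}

Both halves of the proof rest on a one-shot game. Let $J\subseteq I$, and let $R=(R_{iT})$ be a matrix indexed by the firms and the outcomes in $J$. Each firm applies or abstains. If $S$ applies, firm $i$ receives $r_i(S)=\sum_Tq_S(T)R_{iT}$, with $r_i(\emptyset)=0$. When the firms apply independently with probabilities $x\in[0,1]^J$, the \emph{loss} of $i$ from applying is
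\[
f_i(x)=\E\,[r_i(S)-r_i(S\cup i)],
\]
where $S$ is the set of other applicants. Thus $x$ is an equilibrium if and only if, for all $i$,
\begin{equation}\label{eq:br}
f_i(x)>0\Rightarrow x_i=0,\qquad f_i(x)<0\Rightarrow x_i=1 .
\end{equation}
Firm $i$ is \emph{sure} if $x_i=1$. An equilibrium is \emph{decisive} if some firm is sure.

Suppose that $q$ is regular and exclusive and that $R_{ii}=0$. For $S\subseteq J\setminus\{i,j\}$ let
\[
\Delta_{ij|S}=q_{S\cup j}(j)-q_{S\cup\{i,j\}}(j)\ge0
\]
be the probability that $i$ diverts from $j$ by applying. Note that $\Delta_{ij|\emptyset}=p_{ij}$. Let $c_{ij}(x)$ be the expectation of $\Delta_{ij|S}$, where $S$ is the set of applicants other than $i,j$. Then
\begin{equation}\label{eq:loss}
f_i=\sum_{j\ne i}R_{ij}d_{ij},\qquad d_{ij}(x)=x_jc_{ij}(x).
\end{equation}
All these functions are affine in each coordinate. We have $d_{ij}=0$ if $j\succ i$. If another firm is sure, $\sum_jd_{ij}$ is the probability that $i$ is admitted when it applies.

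For the elimination lottery on three firms $i,j,l$, with $W=\omega_i+\omega_j+\omega_l$,
\begin{equation}\label{eq:elim}
p_{ij}=\frac{\omega_j}{\omega_i+\omega_j},\qquad \Delta_{ij|l}=\frac{\omega_l}{W}\,p_{ij},
\end{equation}
since $\Delta_{ij|l}$ is the probability that $l$ is removed first and $j$ second. Hence $c_{ij}=\omega_j\gamma_l(x_l)$, where $\gamma_l(t)=(1-t+t\omega_l/W)/(W-\omega_l)$. This gives the factorization
\begin{equation}\label{eq:factor}
d_{ij}(x)=\chi_i(x)\,z_j(x_j),\qquad f_i(x)=\chi_i(x)\,(Rz)_i ,
\end{equation}
where $\chi_i=\gamma_j(x_j)\gamma_l(x_l)>0$, and $z_j(t)=\omega_jt/\gamma_j(t)$ is continuous and strictly increasing with $z_j(0)=0$.

A $3\times3$ matrix is \emph{cyclic} if $R_{ii}=0$, $R_{i,i+1}=a_i>0$ and $R_{i,i-1}=-b_i<0$, with indices modulo $3$. Its \emph{ratio} is $a_1a_2a_3/(b_1b_2b_3)$.

\begin{lemma}\label{lem:cyc}
Let $q$ be regular and exclusive on three mutual rivals, and let $R$ be cyclic.
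\begin{enumerate}
\item[(i)] Every equilibrium $x\neq0$ has positive coordinates, so that $f_i(x)\le0$ for all $i$.
\item[(ii)] If $q$ is an elimination lottery, a decisive equilibrium exists if and only if the ratio is at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $x_j>0=x_{j+1}$ for some $j$. Then $f_{j-1}>0$, so $x_{j-1}=0$. This gives $f_{j+1}<0$, contradicting $x_{j+1}=0$.

(ii) At a decisive equilibrium, (i) and \eqref{eq:factor} give $0<a_iz_{i+1}\le b_iz_{i-1}$ for all $i$, so the ratio is at most $1$. Conversely, for $\eta>0$ let firm $i$ choose $z_i\in[0,z_i(1)]$ with payoff $z_i(\eta-(Rz)_i)$. This payoff is linear in $z_i$, so there is a pure equilibrium by Kakutani's theorem. If no coordinate is maximal, then $a_iz_{i+1}>b_iz_{i-1}$ for all $i$, and the ratio exceeds $1$. So when the ratio is at most $1$, a limit point as $\eta\to0$ gives a decisive equilibrium.
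\end{proof}

\section{Existence of equilibria}\label{sec:exist}

\subsection{Conditions for solvability}

In this section matrices have zero diagonal. One should think of $R_{iT}=X^{iT}_t-X^{ii}_t$. Firm $i$ is \emph{exposed} if $R_{ij}\le0$ for some $j\in I\setminus i$.

Consider the game in which each firm chooses a time in $[0,1]\cup\{\infty\}$ and receives $r_i(S)$, where $S$ is the set of first applicants. A \emph{closing $\eta$-profile} for $R$ is a mixed $\eta$-equilibrium of this game in which at least two firms apply in $[0,1]$ with probability one. No single firm can then prolong the game.

\begin{proposition}\label{prop:dyn}
Suppose that every matrix with an exposed firm has a closing $\eta$-profile for every $\eta>0$. Then $q$ is solvable.
\end{proposition}

The proof adapts the threat strategies of Laraki and Solan \cite{LS} to $N$ firms. It uses the following theorem of Lepeltier and Maingueneau \cite{LM} on zero-sum Dynkin games; see also \cite[Section 3]{LS}. Let $L\le F$ be bounded, adapted and right-continuous, and suppose that they are equal and constant in time from some bounded stopping time on. Then there is an adapted right-continuous process $V$, the value, such that $L\le V\le F$ and, for every stopping time $\theta$ and every $\eta>0$:
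\begin{itemize}
\item $V$ is a submartingale between $\theta$ and $\inf\{t\ge\theta:V_t\le L_t+\eta\}$;
\item $V$ is a supermartingale between $\theta$ and $\inf\{t\ge\theta:V_t\ge F_t-\eta\}$.
\end{itemize}

\begin{proof}
\emph{Reduction to step payoffs.} If $\E\sup_t|X_t-X'_t|\le\varepsilon$, then an $\varepsilon$-equilibrium for $X'$ is a $3\varepsilon$-equilibrium for $X$. Fix a small $\alpha>0$ and put $\theta_0=0$ and
\[
\theta_{k+1}=(\theta_k+1)\wedge\inf\{t>\theta_k:|X_t-X_{\theta_k}|>\alpha\}.
\]
These times increase strictly to infinity. For $h>0$ put $\sigma_0=0$ and $\sigma_{k+1}=\theta_{k+1}\vee(\sigma_k+2h)$. For $k<n$, let $X'$ on $[\sigma_k,\sigma_{k+1})$ be $X_{\theta_k}$ rounded toward zero to a finite grid, and let $X'=0$ from $\sigma_n$ on. For fixed $n$, the probability that $\sigma_k=\theta_k$ for all $k\le n$ tends to one as $h\to0$. By \eqref{eq:X} and dominated convergence, $\E\sup|X-X'|$ can be made arbitrarily small. We may therefore assume that $X=X'$ and, after scaling, that $|X|\le1$.

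\emph{Strategies.} Fix $\eta>0$. Let $\sigma\le\sigma_n$ be the first $\sigma_k$ at which the matrix $(X^{iT}-X^{ii})$ has an exposed firm. For each of its finitely many values choose a closing $\eta$-profile, to be played on $[\sigma,\sigma+h]$. Let $\bar X^i$ be the resulting $\Fc_\sigma$-measurable expected payoff of firm $i$. Define
\[
L^i_t=X^{ii}_t,\quad F^i_t=\min_{j\ne i}X^{ij}_t\quad(t<\sigma),\qquad L^i_t=F^i_t=\bar X^i\quad(t\ge\sigma).
\]
Then $L^i\le F^i$. Let $V^i$ be the corresponding value, and let $\mu\le\sigma$ be the first time at which $V^i\le L^i+\eta$ for some $i$. On $\{\mu<\sigma\}$ let $\iota$ be the first such firm, and set
\[
\nu=\inf\{t\ge\mu+h':V^\iota_t\ge F^\iota_t-\eta\}.
\]
All firms wait until $\sigma$ and play the closing profile, with two exceptions on $\{\mu<\sigma\}$. Firm $\iota$ applies at $\mu+h'\xi_\iota$. If $\nu<\sigma$, the first firm $k\ne\iota$ with $X^{\iota k}_\nu=F^\iota_\nu$ applies at $\nu+h''\xi_k$.

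Let $G$ be the event that $\mu<\sigma$ and one of the following occurs: $X$ changes on $[\mu,\mu+h']$; $|V^\iota_{\mu+h'}-V^\iota_\mu|>\eta$; or $\nu<\sigma$ and $X$ changes on $[\nu,\nu+h'']$. By right-continuity we can choose $h'>0$ and then $h''>0$ so that $\P(G)\le\eta$. Since $X$ changes at $\sigma$ when $\sigma>0$, outside $G$ both intervals end before $\sigma$.

\emph{Deviations.} Below, payoffs are averaged over the $\xi_i$ and compared outside $G$. The event $G$ contributes $O(\eta)$, uniformly over deviations. The prescribed payoff of firm $j$ is at least $V^j_\mu-\eta$. Indeed it equals $V^j_\mu$ if $\mu=\sigma$. Otherwise it is $L^j_\mu$ if $j=\iota$, and at least $F^j_\mu$ if $j\ne\iota$. Let $j$ deviate to a stopping time $\rho$.
\begin{itemize}
\item On $\{\rho<\mu\}$ it receives $L^j_\rho\le V^j_\rho$. As $V^j$ is a submartingale up to $\mu$, its expected gain is $O(\eta)$.
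\item On $\{\rho\ge\mu=\sigma\}$ it gains at most $\eta$.
\item On $\{\rho\ge\mu,\ \mu<\sigma,\ \iota\ne j\}$ a tie has probability zero. It receives $L^j_\mu$ or $X^{j\iota}_\mu\ge L^j_\mu$, and gains nothing.
\item On $\{\rho\ge\mu,\ \mu<\sigma,\ \iota=j\}$ we may assume $\rho\ge\mu+h'$, since all earlier times give the same payoff as $\mu+h'$. It then receives at most $V^j_{\rho\wedge\nu}+\eta$. By the supermartingale property this is worth at most $V^j_{\mu+h'}+\eta\le L^j_\mu+3\eta$.
\end{itemize}
The profile is thus an $O(\eta)$-equilibrium, and $\eta$ is arbitrary.
\end{proof}

\subsection{Construction of closing profiles}

Let $q$ be regular. An equilibrium of an application game is \emph{anchored} if some exposed firm is sure. Exposure always refers to the whole set $I$. Let $R_{ij}\le0$ with $j\neq i$. There is an exact closing profile in each of the following cases.
\begin{enumerate}
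\item[(P1)] \emph{The application game on $I$ has an equilibrium $x$ with $x_i=1$.} The firms play $x$ at time $0$. If $j$ has not applied, it does so at a uniform time in $(0,1]$. The others never apply later. If $i$ waits and nobody applies at $0$, then $i$ receives at most $0$.
\item[(P2)] \emph{$R_{ki}\ge0$ for all $k$.} Firm $i$ applies at a uniform time in $[0,\frac12]$, firm $j$ at a uniform time in $[\frac12,1]$, and the others never apply.
\end{enumerate}

An anchored equilibrium on one component $K$ extends to $I$. The firms below $K$ abstain, and they have no influence by Lemma \ref{lem:order}(i). The firms above $K$ play an equilibrium of the finite game that remains. The losses in $K$ are then multiplied by the probability that no higher firm applies, so \eqref{eq:br} is preserved.

\begin{lemma}\label{lem:forest}
If $J$ induces a forest with no joint edge and contains an exposed firm, the application game on $J$ has an anchored equilibrium.
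\end{lemma}

\begin{proof}
List $J$ as in Lemma \ref{lem:order}(iii), and write $i^+$ for the parent of $i$. Suppose that some firm has $R_{ii^+}\le0$, and let $i$ be the earliest one. Let $i$ apply, let the earlier firms abstain, and let the later firms play an equilibrium of the remaining game. The loss of $i$ is nonzero only against $i^+$ alone, where it is $p_{ii^+}R_{ii^+}\le0$. An earlier firm $k$ has an influence only if $k^+=i$ and $i$ applies alone, and then its loss is $p_{ki}R_{ki}>0$.

Otherwise let the last exposed firm $i$ apply alone. The earlier firms are treated as before. A later firm $k$ is not exposed, so its loss is $p_{ki}R_{ki}\ge0$.
\end{proof}

\begin{proposition}\label{prop:suff}
A regulator satisfying {\rm(C)} is solvable.
\end{proposition}

\begin{proof}
We verify the hypothesis of Proposition \ref{prop:dyn}. If a plain tree contains an exposed firm, use Lemma \ref{lem:forest} and (P1). So assume that all exposed firms belong to the exceptional component $K$.

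\medskip\noindent\textbf{Elimination triangle.} If some firm has both entries of its row in $K$ nonpositive, let it apply and let the other two play an equilibrium. This is an anchored equilibrium by \eqref{eq:loss}. Assume that there is no such firm and that (P2) does not apply. Then each exposed $i$ has some $j\in K$ with $R_{ji}<0$, and $j$ is exposed in turn. So the negative entries contain a cycle. Suppose it has length two, say $R_{12},R_{21}<0$. Then $R_{13},R_{23}>0$, so firm $3$ is not exposed, and $(1,1,0)$ is an anchored equilibrium. Otherwise $R$ is cyclic on $K$ after relabelling. If its ratio is at most $1$, use Lemma \ref{lem:cyc}(ii).

If the ratio exceeds $1$, the firms take turns, as in Flesch, Thuijsman and Vrieze \cite{FTV}. The cyclic system
\[
\frac1{h_i}=1+\frac{b_{i+1}}{a_{i+1}}\,\frac1{h_{i-1}}
\]
has a solution with $h_i\in(0,1)$, because the product of the slopes is less than $1$. With $e_1,e_2,e_3$ the standard basis, the vectors $U^i=h_ia_{i-1}e_{i-1}\ge0$ satisfy
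\[
U^i=h_iR_{\cdot i}+(1-h_i)U^{i-1}.
\]
At $n$ successive dates in $(0,1)$ the firms have turns in the order $3,2,1,3,\dots$, and firm $i$ applies at its turn with probability $h_i$. All three apply at time $1$. The firms outside $K$ never apply. They are not exposed and have no rival in $K$, so this is optimal for them.

Suppose for a moment that the game ended after the last turn with the next vector $U$ as payoff. The continuation payoff at a turn of $i$ would then be $U^i$. Applying at that turn gives $0$ to firm $i$, at most $0$ to firm $i+1$, and at most $h_ia_{i-1}$ to firm $i-1$. Applying between turns gives $0$. So no firm could gain. Under any unilateral deviation, the probability of passing the last turn tends to zero uniformly as $n\to\infty$. We thus have a closing $\eta$-profile for large $n$.

\medskip\noindent\textbf{Shared tree.} We first describe $K$. By (a), firm $u$ dominates no firm of $K$. Let $A$ be the set of firms of $K$ that dominate $u$. By (b), every rival of $w\in A$ is a rival of $u$. Since $K$ is a tree, $w$ has exactly one rival $y$. Any other rival $b$ of $u$ is comparable with $w$ and with $y$, and transitivity forces $w\succ b$ and then $y\succ b$. Hence $y$ is the same for all $w\in A$. Let $B$ be the set of rivals of $u$ other than $y$, or of all rivals of $u$ if $A=\emptyset$. Then $v\in B$, and $u$ is the only rival of each member of $B$.

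Suppose that $R_{wu}\le0$ for some $w\in A$. Let $u$ and $w$ apply, let the other firms dominated by $w$ abstain, and let the rest play an equilibrium. The loss of $w$ is $R_{wu}$ against $\{u\}$. By (b) it is $p_{uy}R_{wu}$ against $\{u,y\}$. It is zero otherwise. So this is an anchored equilibrium.

Suppose next that some exposed $b\in B$ has $r_b(\{u,b\})\ge r_b(u)$. Let $b$ apply, let the firms it dominates abstain, and let the rest play an equilibrium. This is again an anchored equilibrium.

Assume that neither case occurs. Then $R_{ku}>0$ for all $k\in(A\cup B)\setminus v$. If $v$ is the only exposed firm, (P2) applies with $i=v$. Otherwise Lemma \ref{lem:forest} gives an anchored equilibrium on $K\setminus v$. It remains an equilibrium with $x_v=0$ if $v$ is exposed, since $v$ then loses by joining $u$. The same is true if $u$ is not exposed, since a sure firm then dominates $v$.

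There remains the case in which $u$ is exposed and $v$ is not. If $A=\emptyset$ or $R_{yu}\ge0$, then (P2) applies with $i=u$. So let $R_{yu}<0$. If $R_{uy}\le0$, the profile in which exactly $u$ and $y$ apply is an anchored equilibrium, because each $w\in A$ has loss $p_{uy}R_{wu}>0$. If $R_{uy}>0$, take an anchored equilibrium on $A\cup y$ from Lemma \ref{lem:forest}, and let $u$ and $B$ abstain.
\end{proof}

\section{Regulators without equilibrium}\label{sec:fail}

\subsection{Conditions for failure}

A \emph{split} of $q$ is the exclusive regulator obtained by replacing each outcome $T$ by a fixed lottery on its members. The \emph{equal split} uses uniform lotteries.

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item[(i)] If a split of $q$ fails, then $q$ fails.
\item[(ii)] If $q$ is regular and its restriction to some $J\subseteq I$ fails, then $q$ fails.
\item[(iii)] If $q$ is regular on $J$ and each outcome other than $J$ has at most two members, then the equal split is regular and has the same dominance relation.
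\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define $g_{iT}$ as the corresponding average of the $g_{ij}$, $j\in T$.

(ii) Scale the game on $J$ so that $|g|\le1$. Put $g_{iT}=1$ for $i\in J$ and $T\not\subseteq J$, and $g_{kT}=-\mathbf 1_{\{k\in T\}}$ for $k\notin J$. For given application times let $D=e^{-\tau_*}q_S(\{T:T\not\subseteq J\})$. By regularity, the presence of the outsiders increases the payoff of each $i\in J$ by an amount in $[0,2D]$. In an $\varepsilon$-equilibrium $\E D\le N\varepsilon$, since an outsider secures $0$ by never applying. The strategies of $J$ then form a $(2N+1)\varepsilon$-equilibrium of the game on $J$.

(iii) The equal split admits $i$ from $S$ with probability $\frac12(q_S(i)+m_S(i))$ if $S\ne J$, and with at most this probability if $S=J$.
\end{proof}

\begin{definition}
An \emph{obstruction} is a matrix $R$, together with a division of the firms into \emph{active} ones, with $R_{ii}=0$, and \emph{passive} ones, with $R_{iT}=0$ whenever $i\notin T$, such that:
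\begin{enumerate}
\item[(O1)] no probability $\pi$ on the outcomes has $(R\pi)_i\ge0$ for all active $i$;
\item[(O2)] the application game has no decisive equilibrium.
\end{enumerate}
Firms are active unless we say otherwise.
\end{definition}

Condition (O1) forces the game to end at time zero, as in the example of \cite{LSV}. Condition (O2) says that it cannot.

\begin{lemma}\label{lem:obs}
A regulator with an obstruction fails.
\end{lemma}

\begin{proof}
Scale $R$ so that $|R|\le1$. Let $\ell_i=1$ for active firms and $\ell_i=0$ for passive ones, and put $g_{iT}=\ell_i+R_{iT}$. By (O1) and the minimax theorem, there are $c\in(0,1]$ and a probability $\lambda$ on the active firms with $\sum_i\lambda_iR_{iT}\le-c$ for every outcome $T$.

Take an $\varepsilon$-equilibrium. Let $x_i=\P(\tau_i=0)$ and $P=\prod_i(1-x_i)$. If $P>0$, let $w_i$ be the payoff of $i$ given that nobody applies at $0$. Then $|w_i-\ell_i|\le1$ and $\sum_i\lambda_iw_i\le1-c$. The payoff of $i$ is its payoff at $x$ in the application game, plus $\ell_i+P(w_i-\ell_i)$.

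Given that nobody applies at $0$, firm $i$ can come arbitrarily close to $\ell_i$. An active firm does so by applying at a small positive time, and a passive firm by never applying. Doing this without changing $x_i$ shows that $P(\ell_i-w_i)\le\varepsilon$. Averaging with $\lambda$ gives $P\le\varepsilon/c$. Doing it while also changing $x_i$ shows that $x$ is an $(\varepsilon+P)$-equilibrium of the application game. If $\varepsilon$ could tend to zero, a limit point of $x$ would be a decisive equilibrium.
\end{proof}

We will use one elementary fact twice. Let $\varphi(s,t)$ be affine in each variable on $[0,1]^2$, with $\varphi(s,0)>0$ for $s>0$ and $\varphi(0,t)\le0$. Then
\begin{equation}\label{eq:mono}
\varphi(s_0,t_0)>0\ \Longrightarrow\ \varphi(s,t)>0\quad\text{for }s\ge s_0,\ t\le t_0 .
\end{equation}
To see this, first decrease $t$ and then increase $s$.

\subsection{Three rivals}

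\begin{proposition}\label{prop:tri}
A regular regulator on three mutual rivals either fails or is an elimination lottery.
\end{proposition}

\begin{proof}
Suppose that $q$ does not fail, and assume first that it is exclusive. We claim that
\begin{equation}\label{eq:cycle}
c_{12}c_{23}c_{31}=c_{21}c_{32}c_{13}\qquad\text{whenever some }x_l=1 .
\end{equation}
If not, by relabelling and continuity the left side is larger at some $x^*=(t_1,t_2,1)$ with $t_1,t_2\in(0,1)$. Take the cyclic matrix with $b_i=1$ and with $a_i$ slightly larger than $d_{i,i-1}(x^*)/d_{i,i+1}(x^*)$. Its ratio is less than $1$, and $f_i(x^*)>0$ for all $i$. If $R\pi\ge0$, then $a_i\pi_{i+1}\ge\pi_{i-1}$ for all $i$. So $\pi$ is positive and the ratio is at least $1$. This proves (O1).

Let $x\ne0$ be an equilibrium. By Lemma \ref{lem:cyc}(i), $f_i(x)\le0$ for all $i$. Apply \eqref{eq:mono} to $f_i$ as a function of $(x_{i+1},x_{i-1})$. For $i=1$ it gives $x_2<t_2$. For $i=3$ it then gives $x_1<t_1$, and for $i=2$ it gives $x_3<1$. So (O2) holds, and Lemma \ref{lem:obs} proves the claim.

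Each $c_{ij}$ is an affine function of the third coordinate $x_l$ and is positive on $[0,1)$. Call $l$ \emph{live} if $\Delta_{ij|l}+\Delta_{ji|l}>0$. At least two indices are live. Indeed, if neither $1$ nor $2$ were, then $q_{\{1,2,3\}}(3)=\Delta_{31|2}+\Delta_{32|1}=0$, and so $p_{32}=q_{\{1,2,3\}}(3)+\Delta_{13|2}=0$. If $3$ is live, then \eqref{eq:cycle} on the face $x_3=1$ shows that $c_{23}/c_{32}$ and $c_{31}/c_{13}$ are constant. With two live indices, all three ratios are constant, and their product is $1$. So there are $\omega_i>0$ such that
\begin{equation}\label{eq:bal}
\omega_ip_{ij}=\omega_jp_{ji},\qquad\omega_i\Delta_{ij|l}=\omega_j\Delta_{ji|l}.
\end{equation}
These are the weighted balanced contribution equations of Hart and Mas-Colell \cite{HM}. They determine the $p_{ij}$ and the differences $q_{\{1,2,3\}}(i)/\omega_i-q_{\{1,2,3\}}(j)/\omega_j$, hence all of $q$. By \eqref{eq:elim}, the elimination lottery satisfies them.

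For general $q$, Lemma \ref{lem:red} now shows that the equal split is an elimination lottery. All its $p_{ij}$ and $\Delta_{ij|l}$ are positive. So nearby splits are regular, and they are elimination lotteries too. If an edge were joint, changing its split would violate $p_{12}p_{23}p_{31}=p_{21}p_{32}p_{13}$. So no edge is joint. If $q_{\{1,2,3\}}$ charged a set of several firms, changing the split of that set would give two elimination lotteries with the same $p_{ij}$. This is impossible, so $q$ is exclusive.
\end{proof}

\subsection{Four firms}

Throughout this subsection $q$ is regular and exclusive on $\{1,2,3,4\}$. By Proposition \ref{prop:tri} and Lemma \ref{lem:red}(ii), we may assume that it is an elimination lottery on every triangle. We fix $\delta>0$ smaller than all the positive numbers among the $q_S(i)$ and $\Delta_{ij|S}$. The constant $M$ is large and is chosen last. Chains of implications use \eqref{eq:br} and \eqref{eq:loss}.

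\begin{lemma}\label{lem:square}
If $1\succ2$, $3\succ4$ and all other pairs are rivals, then $q$ fails.
\end{lemma}

\begin{proof}
Take
\[
R=\begin{pmatrix}0&1&-\delta&1\\-M&0&1&-\delta\\1&-\delta&0&1\\-\delta&1&-M&0\end{pmatrix}.
\]
If $R\pi\ge0$, then $\pi_1,\pi_3\le1/M$, $\delta\pi_4\le\pi_3$ and $\delta\pi_2\le\pi_1+\pi_4$. This is impossible for large $M$, which gives (O1). The entries $-M$ do not affect the losses. We exclude sure firms in turn.
\begin{itemize}
\item If $x_1=1$, then $f_3=p_{31}$, so $x_3=0$. Then $f_4=-\delta p_{41}$, so $x_4=1$ and $f_1=p_{14}>0$.
\item If $x_3=1$, then $f_2=(1-x_1)p_{23}>0$, so $x_2=0$. Then $f_1=-\delta p_{13}$, so $x_1=1$.
\item If $x_2=1$, then $d_{12}>\delta$, so $x_1=0$. Then $f_4=(1-x_3)p_{42}>0$, so $x_4=0$. Then $f_3=-\delta p_{32}$, so $x_3=1$.
\item If $x_4=1$, then $d_{34}>\delta$, so $x_3=0$. Then $f_1=p_{14}$, so $x_1=0$. Then $f_2=-\delta p_{24}$, so $x_2=1$.\qedhere
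\end{itemize}
\end{proof}

\begin{lemma}\label{lem:down}
Let $\{1,2,3\}$ be a triangle. If $4$ is a rival of $3$ and $1\succ4$, then $q$ fails.
\end{lemma}

\begin{proof}
By transitivity, firm $2$ dominates $4$ or is its rival. Take
\[
R=\begin{pmatrix}0&1&-\delta&1\\-\delta&0&1&1\\1&-\delta&0&-\delta\\-M&1&1&0\end{pmatrix}.
\]
If $R\pi\ge0$, then $\pi_1\le1/M$, $\delta(\pi_2+\pi_4)\le\pi_1$ and $\delta\pi_3\le\pi_2+\pi_4$. This gives (O1). For (O2) we again exclude sure firms in turn.
\begin{itemize}
\item If $x_1=1$, then $d_{34}=0$ and $d_{31}>\delta$, so $x_3=0$. Then $f_2=-\delta p_{21}$, so $x_2=1$ and $f_1=p_{12}>0$.
\item If $x_3=1$, then $d_{23}+d_{24}$ is an average of the positive numbers $p_{23}$, $q_{\{2,3,4\}}(2)$ and $\Delta_{23|1}$. So $x_2=0$. Then $f_4=(1-x_1)p_{43}>0$, so $x_4=0$. Then $f_1=-\delta p_{13}$, so $x_1=1$.
\item Let $x_2=1$ or $x_4=1$. Then $d_{12}+d_{14}$ is an average of $1$, $p_{12}$, $p_{43}$, $\Delta_{12|3}$ and
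\[
1-q_{\{2,3,4\}}(3)-q_{\{1,2,3\}}(2)\ge\Delta_{12|3}.
\]
So $x_1=0$. Then $f_3=-\delta(d_{32}+d_{34})<0$, so $x_3=1$.\qedhere
\end{itemize}
\end{proof}

The next two cases need a finer construction. We arrange that the fourth firm is dissatisfied with every lottery acceptable to firms $1$ and $2$, and yet prefers not to apply. For a point $x^*\in(0,1]^3$, let $\zeta_j=z_j(x^*_j)$ and $s_j=z_j(x_j)/\zeta_j$, where $z$ comes from \eqref{eq:factor} for the triangle $\{1,2,3\}$. Consider
\begin{equation}\label{eq:big}
R=\begin{pmatrix}0&1/\zeta_2&-1/\zeta_3&R_{14}\\-1/\zeta_1&0&1/\zeta_3&R_{24}\\2/\zeta_1&-1/\zeta_2&0&R_{34}\\A&-1&A'&0\end{pmatrix},
\qquad A,A'>0,\quad A\zeta_1+A'\zeta_3<\zeta_2 .
\end{equation}
This matrix has three properties.
\begin{enumerate}
\item[(F1)] When $x_4=0$, the losses $f_1,f_2,f_3$ have the signs of $s_2-s_3$, $s_3-s_1$ and $2s_1-s_2$.
\item[(F2)] No decisive equilibrium has $x_4=0$. This follows from Lemma \ref{lem:cyc}(ii), the ratio being $2$.
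\item[(F3)] If one entry of the last column is $-M$ and the others are fixed, then (O1) holds for large $M$.
\end{enumerate}
To prove (F3), suppose otherwise and let $M\to\infty$. A limit point $\pi$ has $\pi_4=0$ and $\pi_2/\zeta_2\ge\pi_3/\zeta_3\ge\pi_1/\zeta_1$. It also has $A\pi_1+A'\pi_3\ge\pi_2>0$, which contradicts \eqref{eq:big}.

\begin{lemma}\label{lem:up}
Let $\{1,2,3\}$ be a triangle. If $4$ is a rival of $3$ and dominates $1$ and $2$, then $q$ fails.
\end{lemma}

\begin{proof}
Label the firms so that $\omega_1\le\omega_2$. Take $x^*=(t_1,1,t_3)$, $(R_{14},R_{24},R_{34})=(-M,0,-1)$ and $A=1/(t_1p_{12})$. By \eqref{eq:factor}, $\zeta_1/\zeta_2$ is the value of $d_{31}/d_{32}$ at $x^*$ in the triangle. So as $t_1\to0$,
\[
\frac{A\zeta_1}{\zeta_2}\longrightarrow\frac{\Delta_{31|2}}{p_{12}p_{32}}
=\frac{\omega_1+\omega_2}{W}\cdot\frac{\omega_1(\omega_2+\omega_3)}{\omega_2(\omega_1+\omega_3)}<1 .
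\]
Fix $t_1$ so small that $A\zeta_1<\zeta_2$ and $Aq_{\{1,2,3\}}(1)>1$. Since $p_{34}=q_{\{1,2,3,4\}}(3)\le q_{\{1,2,3\}}(3)<p_{32}$, we can fix $A'$ with $A'(p_{32}-p_{34})>1$. Finally, fix $t_3$ so small that \eqref{eq:big} holds.

With these choices the loss of firm $4$ is positive against every set of applicants that contains $1$ or $3$. When $x_2=1$ and $x_3=0$, it equals $(A+1)x_1p_{12}-1$. Hence
\begin{equation}\label{eq:f4}
f_4>0\quad\text{if }x_1=1,\ \text{ or }x_3=1,\ \text{ or }x_2=1\text{ and }x_1\ge t_1 .
\end{equation}
Let $x$ be a decisive equilibrium. By (F2), $x_4>0$, so $f_4\le0$ and $x_1,x_3<1$. If $x_4=1$, then $f_3=-p_{34}<0$, a contradiction. So $x_4<1$ and $x_2=1$. Since $4$ dominates $1$ and $2$, the signs of $f_1$ and $f_2$ are still those of (F1). Thus $s_3\le s_1$. If $x_1=0$, then $x_3=0$ and $f_3<0$, a contradiction. So $0<x_1<1$, which gives $s_3=s_2=1$ and therefore $x_1\ge t_1$. This contradicts \eqref{eq:f4}.
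\end{proof}

\begin{lemma}\label{lem:K4}
If all four firms are mutual rivals, then $q$ fails.
\end{lemma}

\begin{proof}
The four triangles have common weights, since $p_{ij}/p_{ji}=\omega_j/\omega_i$. On the face $x_3=1$, $x_4=0$, define $\rho_1(x_2)=c_{41}/c_{31}$ and $\rho_2(x_1)=c_{42}/c_{32}$. We first find a labelling and $t_1,t_2\in(0,1)$ such that
\begin{equation}\label{eq:label}
\rho_1(t_2)>\rho_2(t_1)\qquad\text{and}\qquad\Delta_{14|\{2,3\}}>0 .
\end{equation}
By \eqref{eq:elim},
\[
\rho_j(0)=\frac{\omega_3+\omega_j}{\omega_4+\omega_j}\cdot\frac{\omega_3}{\omega_j+\omega_3+\omega_4}.
\]
If the weights are not all equal, label the firms so that $\omega_1<\omega_2$ and $\omega_3\ge\omega_4$. Then $\rho_1(0)>\rho_2(0)$. Moreover $\Delta_{14|\{2,3\}}\ge q_{\{2,3,4\}}(4)-q_{\{1,3,4\}}(4)>0$, by the description with exponential variables. Small $t_1,t_2$ give \eqref{eq:label}.

Suppose the weights are equal, and write $Q=q_{\{1,2,3,4\}}$. We can label the firms so that $Q(1)\ne5/18$ and $Q(4)\ne1/3$. To do so, take a firm with $Q\le1/4$ and any other firm, in one order or the other. Then $\rho_1(1)=6(1/3-Q(1))\ne1/3=\rho_2(0)$, and $\Delta_{14|\{2,3\}}=\Delta_{24|\{1,3\}}=1/3-Q(4)>0$. By continuity we obtain \eqref{eq:label}, after exchanging $1$ and $2$ if necessary.

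Choose $\kappa\in(0,1)$ with $\kappa\rho_1(t_2)>\rho_2(t_1)$. In \eqref{eq:big} take
\[
x^*=(t_1,t_2,1),\quad A=\frac{\kappa\zeta_2}{\zeta_1},\quad A'=\frac{(1-\kappa)\zeta_2}{2\zeta_3},\quad(R_{14},R_{24},R_{34})=(B,B,-M).
\]
For $B$ large enough,
\begin{equation}\label{eq:push}
x_2>t_2\Rightarrow f_1>0,\qquad\quad x_3=1\text{ and }x_1<t_1\Rightarrow f_2>0 .
\end{equation}
Indeed, at $x_4=0$ this is (F1). At $x_4=1$ it holds because $c_{14}$ is bounded away from zero by \eqref{eq:label}, and because $c_{24}\ge(1-t_1)\Delta_{24|3}$ on the second set. The losses are affine in $x_4$.

Suppose that $x_3=1$ and that firms $1$ and $2$ satisfy \eqref{eq:br}. We claim that $f_4>0$. If $x_2=0$, then $f_4=Ad_{41}+A'd_{43}>0$. If $x_2>0$, then \eqref{eq:push} gives $x_1\ge t_1$ and then $x_2\le t_2$. At $x^*$ we have
\[
Ad_{41}-d_{42}=\chi_3\zeta_2\,(\kappa\rho_1(t_2)-\rho_2(t_1))>0,
\]
and the claim follows from \eqref{eq:mono}.

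Now suppose that there are decisive equilibria $x^M$ for arbitrarily large $M$, and pass to a subsequence converging to $x$. Firms $1$, $2$ and $4$ satisfy \eqref{eq:br} at $x$, as their losses do not depend on $M$. By (F2), $f_4(x)\le0$, so $x_3<1$ by the claim. Hence $f_3(x^M)\ge0$ for large $M$. In the limit,
\[
x_4c_{34}(x)=0,\qquad 2d_{31}(x)/\zeta_1\ge d_{32}(x)/\zeta_2 .
\]
By \eqref{eq:push}, $(x_1,x_2)\ne(1,1)$. So $c_{34}(x)>0$ and $x_4=0$, and the sure firm is $1$ or $2$. If $x_1=1$, then $s_1>1>s_3$, so $x_2=1$, which was just excluded. If $x_2=1$, then $x_1=0$, which contradicts the last inequality. Thus (O2) holds for large $M$, and (O1) holds by (F3).
\end{proof}

\subsection{Joint admission}

We return to general regular regulators. Passive firms now enter the construction: they want to be admitted only together with a partner.

\begin{lemma}\label{lem:joint}
If $\{a,b\}$ is a joint edge and $a$ dominates a rival $c$ of $b$, then $q$ fails.
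\end{lemma}

\begin{proof}
Restrict $q$ to $\{a,b,c\}$, let $b$ be passive, and choose $M$ with $Mq_{\{a,b\}}(\{a,b\})>1$. Take
\[
\begin{array}{c|ccccc}
R&\{a\}&\{b\}&\{c\}&\{a,b\}&\{b,c\}\\\hline
a&0&-1&-1&-M&-1\\
b&0&-1&0&M&-1\\
c&-1&1&0&-1&0
\end{array}
\]
Row $a$ forces $\pi$ to be concentrated on $\{a\}$, and row $c$ excludes this. So (O1) holds. If $x_b=1$, then $f_a>0$, so $x_a=0$ and $f_b>0$. If $x_a=1$, then $f_b<0$, so $x_b=1$. If $x_c=1$ and $x_a<1$, then $f_c=(1-x_a)x_b(1-p_{bc})$ forces $x_b=0$, and then $f_a=-1$. Each case is contradictory, so (O2) holds.
\end{proof}

\begin{lemma}\label{lem:path}
Let $0,1,\dots,m$ be firms such that consecutive ones are rivals, $j\succ i$ whenever $j\ge i+2$, and $\{0,1\}$ is the only joint edge among them. If $m=4$, or if $m=3$ and $p_{23}<p_{21}$, then $q$ fails.
\end{lemma}

\begin{proof}
Restrict $q$ to these firms, and choose $M$ with $Mq_{\{0,1\}}(\{0,1\})>2$. Firm $0$ is passive, with $R_{00}=-1$ and $R_{0\{0,1\}}=M$. The off-diagonal entries of row $1$ are $-1$, except that $R_{1\{0,1\}}=-M$. Those of rows $i\ge2$ are $1$, except that $R_{i,i+1}=-\delta$ for $i<m$ and $R_{m1}=-\delta$. Rows $1$ and $m$ give (O1).

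Let $c=p_{43}$ if $m=4$ and $c=p_{21}-p_{23}$ if $m=3$, and choose $0<\delta<\min(c/2,p_{21})$. With $Q_i=\prod_{j\ge i+2}(1-x_j)$, Lemma \ref{lem:order}(i) gives
\begin{align*}
f_0&=Q_0\,[1-x_1-x_1\alpha_0],\\
f_1&=Q_1\,[(1-x_2)x_0\alpha_1-x_2p_{12}],\\
f_i&=Q_i\,[(1-x_{i+1})\alpha_i-\delta x_{i+1}p_{i,i+1}]\qquad(2\le i<m),\\
f_m&\ge cx_{m-1}-\delta .
\end{align*}
Here $\alpha_0,\alpha_1>1$ are constants. For $i\ge2$ we have $\alpha_i=\alpha_i(x)\ge0$, and $\alpha_i\ge p_{i,i-1}$ if some firm $j<i$ is sure.

Let $x$ be a decisive equilibrium. If $x_{m-1}\ge1/2$, then $x_m=0$. So $x_m=1$ is impossible, as it implies $x_{m-1}=1$. If $x_{m-1}=1$, then $x_m=0$, so $x_{m-2}=1$ and $f_{m-1}>0$, a contradiction. Hence all sure firms have index at most $m-2$. It follows that $x_{m-1}<1/2$, for otherwise $x_m=0$ and $f_{m-1}>0$.

If $m=4$, then $x_2=1$ implies $x_1=1$. So $0$ or $1$ is sure, which gives $f_2>0$ and $x_2=0$. For both values of $m$, therefore, $0$ or $1$ is sure, $x_2<1/2$ and $Q_0,Q_1>0$. Now $x_1=1$ implies $x_0=1$. But $x_0=1$ implies $x_1=0$ and then $f_0>0$. So (O2) holds.
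\end{proof}

\begin{lemma}\label{lem:two}
Let each of $C$ and $C'$ be a joint edge or a triangle with an elimination lottery. If all firms of $C$ dominate all firms of $C'$, then $q$ fails.
\end{lemma}

\begin{proof}
Each of the two sets carries a matrix with an active firm and without a decisive equilibrium. For a triangle, take a cyclic matrix with ratio $2$. For a joint edge $\{u,v\}$, let $u$ be active with $R_{uv}=0$ and $R_{u\{u,v\}}=-1$, and let $v$ be passive with $R_{vv}=-1$ and $R_{v\{u,v\}}$ large. Then $x_u=1$ implies $x_v=1$, while $x_v=1$ implies $x_u=0$ and $f_v>0$.

Combine the two matrices on $C\cup C'$. Active firms of $C$ receive $-\delta$ at the outcomes in $C'$. Active firms of $C'$ receive $-M$ at the outcomes in $C$. The remaining new entries are $0$.

The losses in $C$ change by at most $\delta$. By compactness, if $\delta$ is small, no equilibrium has a sure firm in $C$, whatever $M$ is. The losses in $C'$ are then positive multiples of the original ones, so no firm of $C'$ is sure either. This is (O2). If $(R\pi)_i\ge0$ for an active $i\in C'$, the outcomes in $C$ have probability $O(1/M)$. An active firm of $C$ then receives $-\delta+O(1/M)<0$. This is (O1).
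\end{proof}

\subsection{The overall classification}

We can now put the pieces together.

\begin{theorem}\label{th:main}
For a regular regulator $q$ on $N\ge2$ firms, the following are equivalent.
\begin{enumerate}
\item[(i)] Every game with adapted c\`adl\`ag payoffs satisfying \eqref{eq:X} has an $\varepsilon$-equilibrium in randomized stopping times, for every $\varepsilon>0$.
\item[(ii)] Every deterministic game with payoffs $e^{-t}g_{iT}$ has such an $\varepsilon$-equilibrium, for every $\varepsilon>0$.
\item[(iii)] All components of the rivalry graph are plain trees, except for at most one, which is an elimination triangle or a shared tree.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:suff} shows that (iii) implies (i), and (i) trivially implies (ii). Assume (ii). By Lemma \ref{lem:red}, no restriction of $q$ fails, and no split of a restriction fails.

\emph{Triangles.} By Proposition \ref{prop:tri}, every triangle carries an elimination lottery. In particular no outcome has three members. So Lemma \ref{lem:red}(iii) lets us apply Lemmas \ref{lem:square}--\ref{lem:K4} to the equal split on any four firms.

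Suppose that a fourth firm has a rival in a triangle. If it has three, Lemma \ref{lem:K4} applies. If it has two, the four firms form two triangles with a common edge. Then Lemma \ref{lem:down} applies, with the comparable pair named $1\succ4$. If it has one, it lies below both other members of the triangle or above both, and Lemma \ref{lem:down} or Lemma \ref{lem:up} applies. So every triangle is a whole component. By Lemma \ref{lem:square} there is no induced $4$-cycle, and by Lemma \ref{lem:order}(iii) all other components are trees.

\emph{Joint edges.} Let a tree component $K$ have a joint edge $\{a,b\}$. By Lemma \ref{lem:joint}, every other rival of $a$ dominates $b$, and every other rival of $b$ dominates $a$. If both had other rivals, we would get a $4$-cycle as in Lemma \ref{lem:order}(iii). So we can name the ends $u,v$ in such a way that $u$ is the only rival of $v$.

Let $Z$ be the set of firms of $K$ dominated by $v$. A rival of a member of $Z$ is neither $u$ nor $v$ and cannot dominate $v$, so it belongs to $Z$. As $K$ is connected, $Z$ is empty. This proves condition (a) of Definition \ref{def:comp}. The same argument applies to any joint edge of $K$, and (a) identifies its ends as the two minimal firms of $K$. So the joint edge is unique.

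Extend $v,u$ to a path $0,1,\dots,m$ in $K$ with $m\le4$. By (a) and transitivity, $j\succ i$ whenever $j\ge i+2$. Lemma \ref{lem:path} with $m=4$ shows that every firm of $K$ is within distance two of $u$. So if $w\in K$ dominates $u$ and $y$ is a rival of $w$, then $v,u,y,w$ is a path. Regularity gives $p_{yw}=q_{\{u,w,y\}}(y)\le p_{yu}$, and Lemma \ref{lem:path} with $m=3$ forces equality. This is condition (b), so $K$ is a shared tree.

Finally, by Lemmas \ref{lem:order}(ii) and \ref{lem:two}, at most one component is not a plain tree.
\end{proof}

\section{Singular cases}\label{sec:singular}

\subsection{Regulators without favorites}

When the rivalry graph is complete, Theorem \ref{th:main} reads as follows.

\begin{corollary}
Let $q$ be regular, and suppose that no firm dominates another. Then $q$ is solvable if and only if $N=2$, or $N=3$ and $q$ is an elimination lottery.
\end{corollary}

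Call a regulator \emph{anonymous} if it is invariant under all permutations of the firms. Examples are the Cournot rule, which admits every applicant, and the fair lottery. For such rules regularity is not needed.

\begin{corollary}
For $N=3$ the fair lottery is the only solvable anonymous regulator. For $N\ge4$ every anonymous regulator fails.
\end{corollary}

\begin{proof}
The equal split of an anonymous regulator is the fair lottery. For $N\ge4$ it fails, and Lemma \ref{lem:red}(i) applies. For $N=3$ it is an elimination lottery, and the last paragraph of the proof of Proposition \ref{prop:tri} shows that a solvable $q$ is exclusive.
\end{proof}

\subsection{A biased lottery among three firms}

Suppose that the winner is drawn in proportion to numbers of tickets $n_i>0$. Then $p_{ij}/p_{ji}=n_i/n_j$, whereas $\Delta_{ij|l}/\Delta_{ji|l}=(n_i+n_l)/(n_j+n_l)$. By \eqref{eq:bal}, this rule is solvable only if $n_1=n_2=n_3$. For $n=(1,2,1)$ an obstruction is
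\[
R=\begin{pmatrix}0&18&-5\\-7&0&2\\7&-8&0\end{pmatrix}.
\]
Its ratio is $9/10$, and its losses at $(\frac12,\frac12,1)$ are $(\frac1{24},\frac1{24},\frac1{48})$. So the proof of Proposition \ref{prop:tri} applies to it.

\subsection{The fair lottery among four firms}

The failure of the fair lottery can be checked by hand. Take
\begin{equation}\label{eq:example}
R=\begin{pmatrix}0&4&-3&0\\-4&0&1&1\\4&-1&0&-100\\25&-10&1&0\end{pmatrix}.
\end{equation}
Since $(25,64,1,10)R=(-2,-1,-1,-36)$, condition (O1) holds. For $\{i,j,k,l\}=\{1,2,3,4\}$ we have $12c_{ij}=6-4x_k-4x_l+3x_kx_l$. On the face $x_3=1$,
\begin{align*}
12f_1&=(1-x_4)(20x_2-18)+x_4(7x_2-6),\\
12f_2&=(1-x_4)(6-12x_1)+x_4(4-6x_1),\\
12f_4&>25x_1(2-x_2)-10x_2(2-x_1).
\end{align*}
Let $x$ be a decisive equilibrium. As $f_1$ decreases in $x_3$, the inequality $x_2>9/10$ implies $x_1=0$. If $x_1=1$, then $f_2<0$ and $x_2=1$, a contradiction. If $x_2=1$ or $x_4=1$, then $f_3<0$. So $x_3=1$ in every case. Now either $x_2=0$, or $x_1\ge1/2$ and $x_2\le9/10$. In both cases $f_4>0$, so $x_4=0$. This leaves only $x=(\frac12,\frac9{10},1,0)$, where $f_3=\frac1{10}>0$. Hence (O2) holds.

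\begin{remark}
The example fits the real option market of \cite{NH}. There $Y$ is a geometric Brownian motion, and $e^{-rt}Y_t$ is a supermartingale under the pricing measure. The proof of Lemma \ref{lem:obs} is unchanged if $e^{-t}$ is replaced by $e^{-rt}Y_t/Y_0$, since $\Fc_0$ is trivial. Non-existence also survives uniformly small changes of the payoffs. So, with $D_{ij}=200+R_{ij}$ and $R$ as in \eqref{eq:example}, the game
\[
X^{ij}_t=e^{-rt}\big(D_{ij}Y_t-K\mathbf 1_{\{i=j\}}\big)
\]
has no $\varepsilon$-equilibrium under the fair lottery when $\varepsilon$ and the sunk cost $K$ are small relative to $Y_0$.
\end{remark}

\subsection{Priority}

The weak Stackelberg advantage of \cite{NH} extends to $N$ firms as a fixed order of priority. Its rivalry graph has no edges, so it is solvable for every $N$. This offers a remedy to a regulator who wants to be fair. The fair lottery amounts to drawing a uniformly random ranking and keeping it secret until the applications arrive. If the same ranking is published at time zero, the firms are still treated alike before the draw, and $\varepsilon$-equilibria exist whatever its result. With four or more firms, keeping the ranking secret can destroy them.

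\section{Criticism and extensions}\label{sec:crit}

The classification has three limits.

First, it concerns Nash equilibria. The negative results exclude every refinement, but the equilibria of Section \ref{sec:exist} use threats, and we do not claim that they are subgame perfect. By Theorem \ref{th:main}, a regular regulator that guarantees subgame-perfect $\varepsilon$-equilibria in randomized stopping times must satisfy (C). We do not settle which of these rules do.

Second, firms act in ordinary time. The counterexamples use the fact that a firm can move just after an instant at which nobody applied. They say nothing about the extended strategies of \cite{FT,RS}. They do show that, with four or more firms, a fair lottery is not a general substitute for those strategies.

Third, the regulator is regular, except in the anonymous case, and its rule is the same at all dates. Lemma \ref{lem:obs} does not use regularity, so it can serve to test other rules. A regulator who can delay its decision, or who pursues an objective of its own as proposed in \cite{NH}, is outside the model.

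\end{document}
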